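# Sharpness Determines the Price of Privacy in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Client-level differentially private federated learning (DPFL) adds noise to every coordinate of the model, and the usual error bounds grow with the model size $d$. Experiments suggest that a flatter loss landscape reduces the damage. For convex losses, we determine how much flatness can achieve and show that no other property of the loss class achieves more. Take any class of convex $G$-Lipschitz losses that is closed under rigid motions of the parameters. Let $\omega(s)$ be the largest expected increase of a loss under $\mathcal N(0,s^2I)$ weight noise. With $M$ clients, Rényi privacy level $\mu$, and benchmark models of norm at most $R$, the minimax excess loss is

$$\min_{0<s\le R}\Big\{\omega(s)+\frac{GR^2}{4sM\mu}\Big\}$$

up to universal constants, unless the classical rate $GR\min\{1,\sqrt d/(M\mu)\}$ is smaller, in which case that rate is tight. In the high-dimensional, high-privacy limit, the formula is exact, including its leading constant. It is attained by DP-FedHeat, a federated method whose clients perturb their weights by a simulation of the privacy noise still to come. For arbitrary non-convex Lipschitz losses, the same method finds stationary points of the flattened loss at a rate that is independent of $d$ and optimal in high dimension.

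## 1 Introduction

In federated learning (FL), $M$ clients train one model $w\in\mathbb R^d$ while keeping their data. Client-level differential privacy (DP) is usually obtained by clipping the local updates and adding Gaussian noise to their average [2]. This noise falls on all $d$ coordinates. For general convex Lipschitz losses, an error that scales as $\sqrt d/M$ is unavoidable [4, 5].

**Motivation.** Shi et al. [1] observed that private training ends in sharper regions than non-private training. They ran Sharpness Aware Minimization (SAM) [3] on the clients and obtained better accuracy. However, their convergence bound for this method, DP-FedSAM, still has a noise term proportional to $d$, and that term does not depend on the SAM radius. The noise robustness that motivates the method is therefore absent from the theory. This leaves a basic question: *how much of the cost of privacy can flatness remove, and can anything else remove more?*

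We answer this question for every class of convex Lipschitz losses that has no preferred origin or coordinate system. Once the Lipschitz constant is fixed, the cost of privacy depends on the class only through one scalar function, its average sharpness $\omega$. Smoothness, low rank and generalized linear structure help only to the extent that they reduce $\omega$. The main work is a lower bound that applies to every private algorithm and is built from the losses in the given class.

**Contribution.**

1. **A characterization.** We determine the minimax excess loss of every such class up to universal constants, in every dimension (Theorem 4). The result holds under Rényi DP and, above an explicit threshold, under $(\epsilon,\delta)$-DP.
2. **The exact constant.** Under Rényi DP, we show that the formula is asymptotically exact (Theorem 5).
3. **An optimal federated algorithm.** DP-FedHeat attains the formula with its last iterate. It also benefits from a single flat minimum, however sharp the rest of the landscape is (Theorem 3).
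4. **Non-convex losses.** With no structural assumption, DP-FedHeat converges on the flattened loss at a dimension-free rate, and we prove a matching lower bound (Theorems 2 and 6).

## 2 Related work

**Dimension-free private optimization.** Jain and Thakurta [6] obtained dimension-free bounds for generalized linear models (GLMs). Song et al. [7] and Arora et al. [8] found the optimal rates for Lipschitz GLMs up to logarithmic factors. Other upper bounds assume approximately low-rank gradients [9, 10] or a uniform Hessian bound with small trace [11]. Precise asymptotics are known for particular private estimators [12] and for the optimality of the Gaussian mechanism among additive-noise mechanisms [13]. Non-convex rates depend polynomially on $d$ [15, 16], unless one assumes GLM structure [15] or low effective rank [17].

**Flatness in private training.** Besides DP-FedSAM [1], the closest method is DPlis [14], which runs DP-SGD on a Gaussian smoothing of the loss with a fixed radius. Its authors already interpret the smoothing as a model of the randomness of the output. We let the radius decrease so that it matches the remaining noise exactly.

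The closest theoretical works are [8] and [11]. Up to constants and logarithms, Theorem 3(a) can be derived for averaged iterates from Proposition 1 of [11]. To our knowledge, no earlier work gives a matching lower bound for a general loss class, or the exact minimax constant, even for GLMs.

Several proof ideas have earlier sources. Simulating future noise is the random playout of online learning [20], and the corresponding heat-flow martingale is standard in Gaussian analysis [21]. Shifting a trajectory by accumulated noise appears in [22], and the constant $1/4$ is that of the tight analysis of gradient descent [23]. Our lower bounds use group privacy [5, 19], fingerprinting [24], and the principle that private algorithms generalize [25].

## 3 Preliminary

Norms are Euclidean, $x_+=\max\{x,0\}$, and $Z\sim\mathcal N(0,I_d)$.

### 3.1 Federated Learning

A *federation* is a list of client losses $f_1,\dots,f_M:\mathbb R^d\to\mathbb R$. We put

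$$f=\frac1M\sum_{i=1}^M f_i,\qquad f_R^*=\min_{\|u\|\le R}f(u).$$

Training starts at $0$, and the output may be any point of $\mathbb R^d$. We assume no similarity between clients.

### 3.2 Differential Privacy

A client *withdraws* when its loss is replaced by $0$. Two federations are adjacent if they differ by one withdrawal.

**Definition 1.** An algorithm $\mathcal A$ is *$\mu$-private* if, for all adjacent $S,S'$ and all $\alpha>1$, the Rényi divergence satisfies
$$D_\alpha(\mathcal A(S)\,\|\,\mathcal A(S'))\le\alpha\mu^2/2.$$
It is *$(\epsilon,\delta)$-DP* if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for all adjacent $S,S'$ and all events $E$.

The first notion is Rényi DP [18] at all orders, also called $(\mu^2/2)$-zCDP. It implies $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-DP [19]. Throughout, we write

$$N=M\mu .$$

### 3.3 Sharpness

The *flattened loss* at radius $s$ is $P_sh(w)=\mathbb E\,h(w+sZ)$.

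**Definition 2.** The *sharpness* of a loss class $\mathcal F$ is
$$\omega(s)=\sup_{h\in\mathcal F,\ w\in\mathbb R^d}\big[P_sh(w)-h(w)\big].$$
Its *price of privacy* is
$$\mathcal E_\mu=\inf_{\mathcal A\ \mu\text{-private}}\ \sup_{S\in\mathcal F^M}\ \mathbb E\big(f(\mathcal A(S))-f_R^*\big)_+ .$$
We define $\mathcal E_{\epsilon,\delta}$ in the same way for $(\epsilon,\delta)$-DP algorithms.

The positive part gives no credit for beating the benchmark. It has no effect when the ball contains a global minimizer.

## 4 Methodology

Suppose that each of $T$ rounds adds noise of variance $\nu^2$ per coordinate. At round $t$, noise of variance $(T-t)\nu^2$ is still to come. DP-FedHeat asks each client to compute its gradient under a fresh simulation of exactly this much noise.

> **Algorithm 1: DP-FedHeat**
>
> **Input:** radius $s>0$, rounds $T$, gradient bound $G$, privacy level $\mu$.
>
> Set $\tau=sN/G$, $\eta=\tau/T$, $\nu=s/\sqrt T$, $s_t=\nu\sqrt{T-t}$, and $w^0=0$.
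>
> For $t=0,\dots,T-1$:
> 1. Each client $i$ draws $Z_i^t\sim\mathcal N(0,I_d)$ and computes $g_i^t=\nabla f_i(w^t+s_tZ_i^t)$, clipped to norm $G$.
> 2. With $g^t=\frac1M\sum_i g_i^t$ and $\xi^t\sim\mathcal N(0,I_d)$, publish $w^{t+1}=w^t-\eta g^t+\nu\xi^t$.
>
> **Output:** $w^T$.

Write $F_t=P_{s_t}f$, so that $F_0=P_sf$ and $F_T=f$. The next identity explains the schedule.

**Lemma 1 (Noise cancellation).** For every Lipschitz $f$ and every $x$,
$$\mathbb E\,F_{t+1}(x+\nu\xi^t)=F_t(x).$$

*Proof.* We have $s_{t+1}^2+\nu^2=s_t^2$. ∎

Thus the privacy noise has no expected effect on $F_t(w^t)$. The total noise is paid for once, through the initial value $P_sf(0)$.

## 5 Theoretical Analysis

We analyze privacy, convergence and optimality in turn. The longer proofs are in Appendix A. Each theorem states which of the following assumptions it uses.

**Assumption 1 (Bounded gradient).** Each $f_i$ is $G$-Lipschitz.

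**Assumption 2 (Convexity).** Each $f_i$ is convex.

**Assumption 3 (Invariant class).** The losses belong to a class $\mathcal F$ of convex functions with $0\in\mathcal F$ and $\sup_{h\in\mathcal F}\operatorname{Lip}(h)=G\in(0,\infty)$. If $h\in\mathcal F$, $x\in\mathbb R^d$, and $U$ is orthogonal, then $w\mapsto h(x+Uw)$ belongs to $\mathcal F$.

Under Assumption 1, the gradients in Algorithm 1 exist almost surely, and clipping does not change them.

### 5.1 Sensitivity and Privacy Analysis

**Theorem 1 (Privacy).** The sequence $(w^0,\dots,w^T)$ is $\mu$-private.

*Proof.* Fix the perturbations $Z_i^t$. One withdrawal changes $\eta g^t$ by at most $\eta G/M$. Each round therefore has order-$\alpha$ divergence at most $\alpha(\eta G/M)^2/(2\nu^2)=\alpha\mu^2/(2T)$. These bounds add under adaptive composition [18]. ∎

### 5.2 Convergence Analysis

**Theorem 2 (Non-convex losses).** Under Assumption 1, if $P_sf(0)-\inf f\le B$, then
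$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla P_{s_t}f(w^t)\|^2\le\frac{GB}{sN}+\frac{G^2N}{T}.$$

**Remark 1.** The bound has no factor $d$, no smoothness constant and no heterogeneity term. Choosing $t$ uniformly from the first half of the run keeps $s_t\ge s/\sqrt2$ and costs a factor of two. The guarantee concerns the flattened loss, and it does not imply that $\nabla f$ itself is small.

**Theorem 3 (Convex losses).**

(a) Under Assumptions 1 and 2, for every $u\in\mathbb R^d$,
$$\mathbb Ef(w^T)\le P_sf(u)+\frac{G\|u\|^2}{4sN}+\frac{Gs(N^2+N)}T .$$

(b) Under Assumption 3, if $s\le R$ and $T\ge\max\{2,N^2\}$, then
$$\mathbb E\big(f(w^T)-f_R^*\big)_+\le\omega(s)+\Big(1+\frac{9s}R\Big)\frac{GR^2}{4sN}+O\Big(Gs\sqrt{\frac{N^2+\log T}T}\Big).$$

**Remark 2.** Part (a) needs flatness at only one point. Suppose that a minimizer $u$ has $\|u\|\le R$ and $P_sf(u)-f(u)\le\alpha$. Then $GR^2/(4s\mu\alpha)$ clients give excess loss at most $2\alpha$ as $T\to\infty$, in any dimension.

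### 5.3 Optimality Analysis

Define

$$\Psi=\min_{0<s\le R}\Big\{\omega(s)+\frac{GR^2}{4sN}\Big\},\qquad \Phi=\min\Big\{\Psi,\ \frac{GR\sqrt d}N,\ GR\Big\}.$$

The next two theorems are our main results.

**Theorem 4 (Sharpness determines the price of privacy).** There are universal constants $c,C>0$ such that the following holds for all $d,M,R$ and every class satisfying Assumption 3.

(a) For $0<\mu\le1$,
$$c\,\Phi\le\mathcal E_\mu\le C\,\Phi .$$

(b) Let $M\ge2$, $0<\epsilon\le1$, $0<\delta\le M^{-2}$, and $\mu=\epsilon/\sqrt{\log(1/\delta)}$. Then $\mathcal E_{\epsilon,\delta}\le C\Phi$. Moreover, $\mathcal E_{\epsilon,\delta}\ge c\Phi$ whenever $\Phi\ge CGR\log(1/\delta)/(M\epsilon)$.

Define the *effective dimension* $k$ by $\Psi=GR\sqrt k/N$. Flatness improves on the classical rate when $k\ll\min\{d,N^2\}$.

**Theorem 5 (Exact constant).** Consider any sequence of problems satisfying Assumption 3, with
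$$\mu\to0,\qquad k\to\infty,\qquad k/\min\{d,N^2\}\to0 .$$
Then $\mathcal E_\mu/\Psi\to1$. DP-FedHeat attains this limit when $s$ is the minimizer in $\Psi$ and $T$ is sufficiently large.

**Remark 3.** The class may change along the sequence. The limit $\mu\to0$ corresponds, for example, to fixing $\epsilon$ and letting $\delta\to0$ as the number of clients grows. The threshold in Theorem 4(b) says that $\min\{k,d,N^2\}\gtrsim\log(1/\delta)$. It generalizes the usual requirement $d\gtrsim\log(1/\delta)$ for the classical lower bound.

**Remark 4.** The lower bound combines two kinds of clients. Most clients hold independently rotated copies of a sharp loss. Privacy prevents the algorithm from adapting to these rotations, so an output of norm $r\sqrt d$ pays the sharpness at radius $r$, whatever noise the algorithm uses. A further $m$ clients share a nearly linear loss in a hidden direction. Privacy limits the cosine between the output and this direction to about $m\mu/\sqrt d$, so only a long output can gain from it. The benchmark knows the direction, gains at norm $R$, and pays almost nothing. Optimizing over $m$ gives $\Psi$.

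Finally, Theorem 2 is also optimal.

**Theorem 6 (Non-convex lower bound).** Let $\mu\le1$ and $D=BN/(Gs)$. Suppose that $40\le D\le N^2$ and $d\ge3D$. For every $\mu$-private algorithm that outputs $(\hat w,\hat s)\in\mathbb R^d\times(0,s]$, there is a federation satisfying Assumption 1 and $P_sf(0)-\inf f\le B$ on which
$$\mathbb E\|\nabla P_{\hat s}f(\hat w)\|^2\ge c\,\frac{GB}{sN},$$
where $c>0$ is universal.

## 6 Examples

Theorems 4 and 5 reduce a minimax problem to the calculation of $\omega$. In the table, all losses are convex and $G$-Lipschitz, and $\chi_r=\mathbb E\|\mathcal N(0,I_r)\|$. The last column gives $\mathcal E_\mu$ up to a factor $1+o(1)$ in the regime of Theorem 5.

| Loss of each client | $\omega(s)$ | Price of privacy |
|---|---|---|
| GLM | $\sqrt{2/\pi}\,Gs$ | $(2/\pi)^{1/4}\,GR/\sqrt N$ |
| Function of $r$ linear features | $\chi_rGs$ | $GR\sqrt{\chi_r/N}$ |
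| Maximum of $K$ affine functions, $d\ge K\to\infty$ | $\sim Gs\sqrt{2\log K}$ | $(2\log K)^{1/4}\,GR/\sqrt N$ |
| Smooth, with Hessian trace at most $\Gamma$ | $\sim\Gamma s^2/2$ | $\frac32\Gamma^{1/3}\big(GR^2/(4N)\big)^{2/3}$ |

The extremal losses are, respectively, $G|w_1|$, $G\|(w_1,\dots,w_r)\|$, $G\max_{j\le K}w_j$, and the $G$-Lipschitz Huber extension of $\Gamma\|w\|^2/(2d)$. The last two are extremal asymptotically. The last requires $\Gamma s\ll G\sqrt d$, which holds near the optimal radius in this regime.

**Discussion for DP with SAM.** SAM measures the worst-case increase $\max_{\|x\|\le\rho}h(w+x)-h(w)$. This quantity does not determine the price of privacy. For both $G|w_1|$ and $G\|w\|$, it equals $G\rho$ at every point and every radius. Yet for $d\ge N^2\ge1$, Theorem 4 gives prices of order $GR/\sqrt N$ and $GR$ for the classes these two losses generate.

## 7 Conclusion

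For convex loss classes invariant under rigid motions, average sharpness determines the cost of client-level privacy, with an exact constant in the high-dimensional, high-privacy limit. Matching the weight perturbation to the remaining privacy noise attains this cost, and it gives an optimal dimension-free rate on flattened non-convex losses.

The results concern training loss and unconstrained outputs. The algorithm is analyzed with full participation and one local step, while the lower bounds apply to all protocols. The exact constant under $(\epsilon,\delta)$-DP remains open.

## References

[1] Y. Shi, Y. Liu, K. Wei, L. Shen, X. Wang, D. Tao. Make landscape flatter in differentially private federated learning. CVPR, 2023.

[2] H. B. McMahan, D. Ramage, K. Talwar, L. Zhang. Learning differentially private recurrent language models. ICLR, 2018.

[3] P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.

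[4] R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.

[5] T. Steinke, J. Ullman. Between pure and approximate differential privacy. Journal of Privacy and Confidentiality, 2016.

[6] P. Jain, A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. ICML, 2014.

[7] S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.

[8] R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. NeurIPS, 2022.

[9] X. Li et al. When does differentially private learning not suffer in high dimensions? NeurIPS, 2022.

[10] Y. T. Lee, D. Liu, Z. Lu. The power of sampling: Dimension-free risk bounds in private ERM. arXiv:2105.13637.

[11] Y.-A. Ma, T. V. Marinov, T. Zhang. Dimension independent generalization of DP-SGD for overparameterized smooth convex optimization. arXiv:2206.01836.

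[12] C. Dwork, P. Tankala, L. Zhang. Differentially private learning beyond the classical dimensionality regime. arXiv:2411.13682.

[13] Y. Wei, A. Bienstock, A. Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681.

[14] W. Wang et al. DPlis: Boosting utility of differentially private deep learning via randomized smoothing. PoPETs, 2021.

[15] R. Arora et al. Faster rates of convergence to stationary points in differentially private optimization. ICML, 2023.

[16] G. Kornowski, D. Liu, K. Talwar. Improved sample complexity for private nonsmooth nonconvex optimization. arXiv:2410.05880.

[17] L. Zhang et al. DPZero: Private fine-tuning of language models without backpropagation. ICML, 2024.

[18] I. Mironov. Rényi differential privacy. CSF, 2017.

[19] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC, 2016.

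[20] A. Rakhlin, O. Shamir, K. Sridharan. Relax and randomize: From value to algorithms. NeurIPS, 2012.

[21] J. Lehec. Representation formula for the entropy and functional inequalities. Ann. Inst. H. Poincaré Probab. Statist., 2013.

[22] G. Neu, G. K. Dziugaite, M. Haghifam, D. M. Roy. Information-theoretic generalization bounds for stochastic gradient descent. COLT, 2021.

[23] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. Mathematical Programming, 2014.

[24] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[25] R. Bassily et al. Algorithmic stability for adaptive data analysis. STOC, 2016.

[26] K. Fan. Minimax theorems. PNAS, 1953.

## A Main Proof

### A.1 Preliminary Lemmas

Let $\Theta$ be uniform on the unit sphere, and let $\chi=\mathbb E\|Z\|\in[\sqrt d/2,\sqrt d]$. We use the Gaussian Poincaré inequality $\operatorname{Var}\phi(Z)\le\mathbb E\|\nabla\phi(Z)\|^2$. We also use the standard bounds
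$$\Pr[\|Z\|\ge\chi+x]\le e^{-x^2/2},\qquad\Pr[\sqrt d\,\Theta_1\ge x]\le e^{-x^2/2}\qquad(x\ge0).$$

**Lemma 2.** If $h$ is $G$-Lipschitz, then $\|\nabla^2P_sh\|_F\le G/s$ everywhere.

*Proof.* The $j$-th row of the Hessian at $w$ is $s^{-1}\mathbb E[\partial_jh(w+sZ)Z]$. By Bessel's inequality, its squared norm is at most $s^{-2}\mathbb E(\partial_jh(w+sZ))^2$. Sum over $j$. ∎

For $h\in\mathcal F$, define
$$\ell_h(x)=\tfrac12\big(h(x)+h(-x)\big)-h(0).$$
This function is convex, even and nonnegative, and it vanishes at $0$. Hence it is nondecreasing along rays. Translation invariance gives $\omega(s)=\sup_h\mathbb E\ell_h(sZ)$.

**Lemma 3.** Under Assumption 3, $\omega$ is convex, continuous and nondecreasing, with $0\le\omega(s)\le Gs\sqrt d$. For $r,s>0$ and $h\in\mathcal F$,
$$\omega(s)\le\lceil s^2/r^2\rceil\,\omega(r),\qquad\mathbb E\,\ell_h(sZ)^2\le13\,\omega(s)^2 .$$

*Proof.* For each $h$ and $w$, the function $s\mapsto P_sh(w)-h(w)$ is convex, even, $G\sqrt d$-Lipschitz, and zero at $0$. This gives the first assertions. Applying $P_rh\le h+\omega(r)$ a total of $j$ times gives $\omega(r\sqrt j)\le j\omega(r)$.

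For the second moment, put $L=P_s\ell_h$. Its Hessian is positive semidefinite. The heat equation and convexity in $s$ give
$$s^2\|\nabla^2L\|_F\le s^2\operatorname{tr}\nabla^2L=s\,\partial_sP_s\ell_h\le P_{2s}\ell_h-P_s\ell_h=P_s\big(P_{\sqrt3s}\ell_h-\ell_h\big)\le3\omega(s).$$
Since $L$ is even, $\mathbb E\nabla L(sZ)=0$. Two applications of the Poincaré inequality now give $\operatorname{Var}L(sZ)\le9\omega(s)^2$. Also, $\mathbb EL(sZ)\le\omega(\sqrt2s)\le2\omega(s)$. The claim follows from $0\le\ell_h\le L$. ∎

**Lemma 4 (Nearly linear losses).** Let Assumption 3 hold with $G=1$, and let $\iota>0$. There is $\beta\in[0,1]$ and, for each unit vector $\theta$, a loss $h_\theta\in\mathcal F$ such that
$$h_\theta(w)-h_\theta(0)\ge-\beta\langle\theta,w\rangle\quad\text{for all }w,$$
$$h_\theta(w)-h_\theta(0)\le-\langle\theta,w\rangle+\iota\quad\text{for }\|w\|\le1 .$$

*Proof.* Take $\Lambda$ large. Choose $h\in\mathcal F$ and $\gamma\in\partial h(x)$ with $\|\gamma\|\ge1-1/\Lambda$, and put $e=\gamma/\|\gamma\|$. Suppose that $\|w\|\le1$ and $\gamma'\in\partial h(x+\Lambda e+w)$. Monotonicity gives $\langle\gamma'-\gamma,\Lambda e+w\rangle\ge0$. Hence $\langle\gamma',e\rangle\ge1-3/\Lambda$, and so $\|\gamma'-e\|^2\le6/\Lambda$.

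Move $x+\Lambda e$ to the origin, and apply an orthogonal map that takes one subgradient there to $-\beta\theta$, where $\beta$ is its norm. Convexity gives the first inequality. All subgradients on the unit ball are now within $3\sqrt{6/\Lambda}$ of $-\theta$, which gives the second. ∎

We next record the consequences of privacy that we need. Draw a random federation $S$. Let $\mathsf P$ be the joint law of $S$ and the output on $S$. Let $\mathsf Q$ be the joint law of $S$ and the output after $m$ specified clients withdraw.

For a $\mu$-private algorithm, group privacy [19] bounds the order-$\alpha$ divergence between these laws by $\alpha(m\mu)^2/2$. Hölder's inequality then gives
$$\mathsf P(E)\le\big(e^{\alpha(m\mu)^2/2}\,\mathsf Q(E)\big)^{1-1/\alpha}.\tag{1}$$
For an $(\epsilon,\delta)$-DP algorithm, iterating the definition gives
$$\mathsf P(E)\le e^{m\epsilon}\big(\mathsf Q(E)+m\delta\big).\tag{2}$$
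Both inequalities also hold with $\mathsf P$ and $\mathsf Q$ exchanged.

**Lemma 5.** Let $v$ be a unit vector produced by a $\mu$-private algorithm. In both parts, the clients not mentioned are chosen independently of those mentioned.

(a) If a uniform unit vector $\theta$ determines the losses of $m$ clients, then for $x>0$,
$$\Pr\big[\sqrt d\langle\theta,v\rangle\ge m\mu+x\big]\le e^{-x^2/2}.$$

(b) Let $Y_1,\dots,Y_n$ be i.i.d., each determining the losses of two clients. Suppose that $\mathbb E\zeta(Y_1,u)=0$ and $\mathbb E\zeta(Y_1,u)^2\le V^2$ for every fixed unit vector $u$. Then
$$\mathbb E\Big|\frac1n\sum_j\zeta(Y_j,v)\Big|\le V\Big(\sqrt{e^{4\mu^2}-1}+\frac1{\sqrt n}\Big).$$

*Proof.* (a) After the $m$ clients withdraw, $v$ is independent of $\theta$. The event then has probability at most $e^{-(m\mu+x)^2/2}$. Apply (1) with $\alpha=1+x/(m\mu)$.

(b) Write $\zeta_j=\zeta(Y_j,v)$, and let $\bar\zeta$ be their average. Put $a=2V/\sqrt n$, and let $\phi(x)$ be $x/a$ clipped to $[-1,1]$. Then $|x|\le x\phi(x)+a/4$.

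Let $\mathsf Q_j$ be the law after pair $j$ withdraws. Under it, $Y_j$ is independent of $v$ and the other $Y_i$ jointly. Hence
$$\mathbb E_{\mathsf Q_j}[\phi(\bar\zeta)\zeta_j]=\mathbb E_{\mathsf Q_j}\big[(\phi(\bar\zeta)-\phi(\bar\zeta-\zeta_j/n))\zeta_j\big]\le\frac{V^2}{na}.$$
By Cauchy–Schwarz, passing from $\mathsf Q_j$ to $\mathsf P$ changes the left side by at most
$$V\sqrt{e^{D_2(\mathsf P\|\mathsf Q_j)}-1}\le V\sqrt{e^{4\mu^2}-1}.$$
Average over $j$ and add $a/4$. ∎

### A.2 Proof of Convergence Analysis

Put $\bar g^t=\nabla F_t(w^t)$. This is the conditional mean of $g^t$ given the past.

**Lemma 6 (One round).** Under Assumption 1,
$$F_{t+1}(w^{t+1})\le F_t(w^t)-\eta\|\bar g^t\|^2+\nu\langle\bar g^t,\xi^t\rangle+\frac{\eta^2G^3}{2s_t}+e_t,$$
where the $e_t$ are martingale differences. Moreover,
$$\sum_t\frac{\eta^2G^3}{2s_t}\le\frac{GsN^2}T,\qquad\sum_t\mathbb Ee_t^2=O\Big(\frac{G^2s^2(N^2+\log 2T)}T\Big).$$

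*Proof.* Put $x=w^t-\eta g^t$. By Lemma 2,
$$F_t(x)\le F_t(w^t)-\eta\langle\bar g^t,g^t\rangle+\frac{\eta^2G^3}{2s_t}.$$
Define
$$\rho_t=F_{t+1}(x+\nu\xi^t)-F_t(x)-\nu\langle\nabla F_t(x),\xi^t\rangle .$$
By Lemma 1, both $\rho_t$ and its gradient in $\xi^t$ have mean zero given $x$. One application of the Poincaré inequality bounds its variance by $\nu^2G^2$. For $t<T-1$, two applications and Lemma 2 bound it by $\nu^4G^2/s_{t+1}^2=\nu^2G^2/(T-t-1)$.

The claimed inequality holds with
$$e_t=-\eta\langle\bar g^t,g^t-\bar g^t\rangle+\nu\langle\nabla F_t(x)-\bar g^t,\xi^t\rangle+\rho_t .$$
Each of the first two terms has conditional mean zero and second moment at most $\eta^2G^4$. For the second term, this uses Lemma 2 and $\nu\le s_t$. The two sums now follow from $\eta G=sN/T$, $\nu^2=s^2/T$, and $\sum_t1/s_t\le2T/s$. ∎

**Proof of Theorem 2.** Take expectations in Lemma 6 and sum. This gives $\eta\sum_t\mathbb E\|\bar g^t\|^2\le B+GsN^2/T$. Divide by $\eta T=sN/G$. ∎

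**Proof of Theorem 3.**

*Step 1: a comparator that receives the same noise.* Let
$$u^t=u+\nu\sum_{j<t}\xi^j,\qquad y^t=w^t-u^t .$$
Then $\mathbb EF_t(u^t)=P_sf(u)$ and $y^{t+1}=y^t-\eta g^t$. Hence
$$\|y^{t+1}\|^2\le\|y^t\|^2-2\eta\langle\bar g^t,y^t\rangle+\eta^2G^2+e_t',$$
where $e_t'=-2\eta\langle g^t-\bar g^t,y^t\rangle$ is a martingale difference with $|e_t'|\le4\eta G(\|u\|+\tau G)$. Convexity gives
$$F_t(w^t)\le F_t(u^t)+\langle\bar g^t,y^t\rangle .$$

*Step 2: a potential.* For nonnegative weights with $a_t$ nondecreasing, put $V_t=a_tF_t(w^t)+b_t\|y^t\|^2$. Step 1 and Lemma 6 give
$$V_{t+1}-V_t\le(a_{t+1}-a_t)F_t(u^t)+a_{t+1}\nu\langle\bar g^t,\xi^t\rangle+Q_t+\mathrm{err}_t,$$
where
$$Q_t=-a_{t+1}\eta\|\bar g^t\|^2+(a_{t+1}-a_t-2\eta b_{t+1})\langle\bar g^t,y^t\rangle-(b_t-b_{t+1})\|y^t\|^2,$$
$$\mathrm{err}_t=a_{t+1}\Big(\frac{\eta^2G^3}{2s_t}+e_t\Big)+b_{t+1}(\eta^2G^2+e_t').$$

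First consider the weights
$$a_t=\frac t{2T-t},\qquad b_t=\frac{T-t}{\eta(2T-t)^2}.$$
With $j=2T-t$ and $q=t(j-1)+T$, direct calculation gives
$$a_{t+1}=\frac{t+1}{j-1},\qquad a_{t+1}-a_t-2\eta b_{t+1}=\frac{2q}{j(j-1)^2},\qquad\eta(b_t-b_{t+1})=\frac q{j^2(j-1)^2}.$$
Since $T\le j-1$, we have $0<q\le(t+1)(j-1)$. This is the discriminant condition for $Q_t\le0$.

For the weights $a_t=t/T$ and $b_t=1/(2\tau)$, we instead get $Q_t=-\frac{t+1}T\eta\|\bar g^t\|^2$.

Now mix the two choices with coefficients $1-\kappa$ and $\kappa$, where $\kappa\in[0,1]$. The mixed weights satisfy
$$a_0=0,\qquad a_T=1,\qquad a_t\le t/T,\qquad b_t\le b_0=\frac{1+\kappa}{4\tau}.$$
Since $Q_t$ is linear in the weights, $Q_t\le-\kappa\eta a_{t+1}^2\|\bar g^t\|^2$. Summing over $t$ gives
$$f(w^T)\le\sum_t(a_{t+1}-a_t)F_t(u^t)+b_0\|u\|^2+W+\sum_t\mathrm{err}_t,\tag{3}$$
where
$$W=\sum_t\big[a_{t+1}\nu\langle\bar g^t,\xi^t\rangle-\kappa\eta a_{t+1}^2\|\bar g^t\|^2\big].$$
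The deterministic part of $\sum_t\mathrm{err}_t$ is at most $Gs(N^2+N)/T$. Taking expectations with $\kappa=0$ proves (a).

*Step 3: the positive part.* Take $\kappa=s/R$, and let $u$ minimize $f(u)+b_0\|u\|^2$. Then $\gamma=-2b_0u\in\partial f(u)$. In particular, $\|u\|\le2\tau G$ and
$$f(u)-f_R^*\le-2b_0\|u\|^2+2b_0R\|u\|.$$
Write $F_t(u^t)=f(u)+\langle\gamma,u^t-u\rangle+S_t$. Convexity gives $S_t\ge0$, and $\mathbb ES_t=P_sf(u)-f(u)\le\omega(s)$.

The sum $\sum_t(a_{t+1}-a_t)\langle\gamma,u^t-u\rangle$ is a centered Gaussian with standard deviation at most $s\|\gamma\|$. It is therefore at most $2b_0\|u\|s|\zeta|$ for a standard normal variable $\zeta$. Substitute these bounds into (3) and maximize over $\|u\|$. We obtain
$$f(w^T)-f_R^*\le\sum_t(a_{t+1}-a_t)S_t+b_0(R+s|\zeta|)^2+W+\sum_t\mathrm{err}_t .$$

For $\lambda=2\kappa\tau/s^2$, the Gaussian moment generating function gives $\mathbb Ee^{\lambda W}=1$. Hence $\mathbb EW_+\le1/\lambda$. Moreover,
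$$b_0(R+s)^2+\frac1\lambda=\frac{R^2}{4\tau}\big[(1+\kappa)^3+2\kappa\big]\le(1+9\kappa)\frac{GR^2}{4sN}.$$
Finally, $|b_{t+1}e_t'|\le6\eta G^2$. Lemma 6 and orthogonality of martingale differences then give
$$\mathbb E\Big|\sum_t\mathrm{err}_t\Big|=O\Big(Gs\sqrt{\frac{N^2+\log T}T}\Big).$$
This proves (b). ∎

### A.3 Proof of Optimality Analysis

For Theorems 4 and 5, rescale so that $G=R=1$. Write the output as $\hat w=\|\hat w\|v$, where $v$ is a unit vector, fixed arbitrarily if $\hat w=0$. We may subtract $f(0)$ from $f$, since this does not change the excess loss. It suffices to prove the lower bounds on average over a random federation.

**The hard federations.** We use two independent groups of clients and give the loss $0$ to all others.

A *curved pair* holds the losses $h_j(U_j\,\cdot)$ and $h_j(-U_j\,\cdot)$, where $h_j\in\mathcal F$ and $U_j$ is an independent uniform orthogonal matrix. Together, $n$ pairs contribute
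$$H(w)=\frac2M\sum_{j=1}^n\ell_{h_j}(U_jw).$$
This function is convex and nonnegative, with $H(0)=0$.

A *tilt client* holds a loss $h_{\theta_i}$ from Lemma 4. Put $\bar\theta=M^{-1}\sum_i\theta_i$. The contribution $J$ of the tilt clients satisfies
$$J(w)\ge-\langle\bar\theta,w\rangle_+\ \text{ for all }w,\qquad J(w)\le-\langle\bar\theta,w\rangle+\iota\ \text{ for }\|w\|\le1 .\tag{4}$$
Thus $f=H+J$, and $\iota$ may be as small as we wish.

In case (a) of Theorem 4, put $g_0=1/N$. In case (b), put $L=\log(1/\delta)$ and $g_0=L/(M\epsilon)=\sqrt L/N$. In both cases, $g_0\ge1/N\ge1/M$.

**Lemma 7 (A hidden tilt).** For each $p\in(0,1)$, there is $C_1$ with the following property. Let $g_0\le g\le1/2$. In case (b), assume also that $M\ge C_1$ and $d\ge C_1L$. There is a random choice of at most $gM$ tilt clients such that, for every private algorithm, with probability at least $1-p$,
$$\|\bar\theta\|\ge g/8,\qquad\sqrt d\,\langle\bar\theta,v\rangle\le C_1g^2N .$$

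*Proof.* In case (a), give one uniform direction to $m=\lfloor gM\rfloor\ge gM/2$ clients. Apply Lemma 5(a) with $x=\sqrt{2\log(1/p)}$, and use $gN\ge1$.

In case (b), we have $L\ge2\log M\ge8$ when $C_1$ is large. Put $b=\lfloor L/(8\epsilon)\rfloor$ and $m=\lfloor gM/(2b)\rfloor$. Then
$$gM/4\le bm\le gM/2,\qquad1\le m\le8gM\epsilon/L .$$
Draw independent standard Gaussian vectors $x_0,z_1,\dots,z_m$, and put $x_i=x_0+z_i$. For each $i\ge1$, write $x_i/\max\{2\sqrt d,\|x_i\|\}$ as the average of two unit vectors, and give each of these directions to $b$ clients.

Let $\bar x=m^{-1}\sum_{i=1}^m x_i$. Except with probability $Me^{-\Omega(d)}$, all $\|x_i\|\le2\sqrt d$ and $\|\bar x\|\ge\sqrt d/2$. In that event,
$$\bar\theta=\frac{bm}{M\sqrt d}\,\bar x,\qquad\|\bar\theta\|\ge g/8 .$$

Given $x_1,\dots,x_m$, the vector $x_0$ has law $\mathcal N\big(\frac m{m+1}\bar x,\frac1{m+1}I\big)$. Therefore
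$$\bar x=\frac{m+1}m\sum_iz_i+\sqrt{m+1}\,Z',$$
where $Z'$ is standard Gaussian and independent of $(x_1,\dots,x_m,v)$.

After the $2b$ clients of group $i$ withdraw, $v$ is independent of $z_i$. Since $2b\epsilon\le L/4$, inequality (2) gives
$$\Pr\big[\langle z_i,v\rangle>\sqrt{2L}\big]\le\delta^{-1/4}(\delta+2b\delta).$$
The sum over $i$ is at most $M\delta^{3/4}\le\delta^{1/4}$. Also, $\Pr[\langle Z',v\rangle>\sqrt{2L}]\le\delta$.

Outside all these events, $\langle\bar x,v\rangle\le4m\sqrt{2L}$, and so
$$\sqrt d\,\langle\bar\theta,v\rangle\le2gm\sqrt{2L}\le16\sqrt2\,g^2N .$$
For large $C_1$, the total failure probability is at most $p$. ∎

**Proof of Theorem 4.**

*Upper bounds.* Letting $T\to\infty$ in Theorem 3(b) gives $\mathcal E_\mu\le10\Psi$. The output $0$ gives $\mathcal E_\mu\le1$.

For the remaining bound, run projected subgradient descent on the unit ball with gradient noise $\mathcal N(0,TI/N^2)$. This is $\mu$-private by the calculation in Theorem 1. Its gradient estimates have second moment at most $1+dT/N^2$. The standard bound for the averaged iterate is therefore $\sqrt{1/T+d/N^2}$, which gives $\mathcal E_\mu\le\sqrt d/N$.

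In case (b), every $(\mu/2)$-private algorithm is $(\epsilon,\delta)$-DP, and halving $\mu$ at most doubles $\Phi$.

*Lower bounds.* We first treat both cases under the assumption $\Phi\ge C_2g_0$. We will choose universal constants $p$, $C_1$, $c_1$ and $C_2$ in this order. The assumption gives $M\ge C_2$ and $\sqrt d\ge N\Phi\ge C_2Ng_0$. For large $C_2$, the size conditions of Lemma 7 therefore hold, and $d\ge13$.

*Step 1: choosing a radius.* There is $r$ with
$$\frac1{2\sqrt d}\le r\le\frac1{2N\Phi},\qquad\frac\Phi2\le\omega(r)\le1 .\tag{5}$$
Indeed, the interval is nonempty and lies in $(0,1]$. At its right endpoint, $\omega\ge\Psi-\Phi/2\ge\Phi/2$. At its left endpoint, $\omega\le1/2$. Since $\Phi\le1$, continuity gives (5).

Choose $h$ with $\mathbb E\ell_h(rZ)\ge\omega(r)/2$, and use it for every curved pair. Lemma 3 and the Paley–Zygmund inequality give $\Pr[\ell_h(rZ)\ge\omega(r)/4]\ge1/208$.

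Put $\varrho=2r\sqrt d$. Since $\Pr[\|Z\|>2\sqrt d]\le e^{-d/2}\le1/416$, monotonicity along rays gives
$$\Pr[\ell_h(\varrho\Theta)\ge\omega(r)/4]\ge p_0:=1/416 .$$

*Step 2: the algorithm cannot avoid the sharpness.* After pair $j$ withdraws, $U_jv$ is uniform on the sphere. Put $p=e^{-4}p_0^2/2$. We claim that, in the actual run,
$$\Pr[\ell_h(\varrho U_jv)\ge\omega(r)/4]\ge2p .$$
In case (a), this is (1) with $\alpha=m=2$ and the laws exchanged. In case (b), inequality (2) gives the lower bound $e^{-2}p_0-2\delta$, which suffices because $\delta\le C_2^{-2}$.

Consequently, with probability at least $p$, this event holds for at least a fraction $p$ of the pairs. Then
$$H(\varrho v)\ge pA/4,\qquad\text{where }A=\frac{2n}M\,\omega(r).\tag{6}$$

*Step 3: choosing the numbers of clients.* Take $C_1$ from Lemma 7 with failure probability $p/4$, and apply that lemma with $g=c_1\Phi$. We have $g_0\le g\le1/2$ if $c_1\le1/2$ and $C_2\ge1/c_1$.

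Put $K=C_1c_1^2\Phi$, and let $n$ be the least integer for which $A\ge4K/p$. One pair increases $A$ by at most $2/M\le2\Phi/C_2$. Hence $A\le5K/p$ for large $C_2$. Also,
$$\frac{2n}M=\frac A{\omega(r)}\le\frac{10C_1c_1^2}p\le\frac12$$
for small $c_1$. The construction therefore uses at most $M$ clients.

*Step 4: comparing the losses.* On the event of Lemma 7, (4) and (5) give
$$J(\hat w)\ge-K\|\hat w\|/\varrho .$$
If (6) holds and $\|\hat w\|\ge\varrho$, convexity gives $H(\hat w)\ge K\|\hat w\|/\varrho$. If $\|\hat w\|<\varrho$, we use $H\ge0$. In either case, $f(\hat w)\ge-K$.

The point $u=\bar\theta/(4\|\bar\theta\|)$ is independent of the rotations, and $\|u\|\le r\chi$. Jensen's inequality gives $\mathbb EH(u)\le A$. Thus $H(u)\le4A/p\le20K/p^2$, except with probability $p/4$. On the event of Lemma 7, we also have $J(u)\le-g/32+\iota$.

All three events hold with probability at least $p/2$. In that case,
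$$f(\hat w)-f(u)\ge\frac{c_1\Phi}{32}-\Big(1+\frac{20}{p^2}\Big)C_1c_1^2\Phi-\iota\ge\frac{c_1\Phi}{64},$$
provided that $c_1$ and $\iota$ are small. This proves the lower bound when $\Phi\ge C_2g_0$, and completes case (b).

*Step 5: the remaining range in case (a).* Suppose that $\Phi<C_2/N$. Use no curved pairs, and give one uniform direction $\theta$ to $m=\min\{M,\lceil1/\mu\rceil\}$ tilt clients. After they withdraw, $\langle\theta,v\rangle\le0$ has probability at least $1/2$. Since $m\mu\le2$, inequality (1) shows that it has probability at least $e^{-4}/4$ in the actual run. On this event, (4) gives
$$f(\hat w)-f(\theta)\ge\frac mM-\iota\ge\min\{1,1/N\}-\iota\ge\frac\Phi{C_2}-\iota .$$
Letting $\iota\to0$ completes the proof. ∎

**Proof of Theorem 5.** Put $\sigma=k^{-1/2}=1/(N\Psi)$. The hypotheses say that $\mu$, $\sigma$ and $\Psi$ tend to $0$, and that $\sigma\sqrt d\to\infty$.

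Let $s_*$ attain $\Psi$. Since $1/(4s_*N)\le\Psi$, we have $s_*\ge\sigma/4$. Also, $\omega(\sigma/2)\ge\Psi/2$, so convexity gives $\omega(s)>\Psi$ for $s>\sigma$. Together with Lemma 3, this yields
$$\sigma/4\le s_*\le\sigma,\qquad\omega(4\sigma)\le256\,\Psi .\tag{7}$$
Theorem 3(b) now gives $\mathcal E_\mu\le(1+9\sigma)\Psi$. It remains to prove the lower bound.

*Step 1: a least favorable mixture of losses.* Let $\pi$ range over the finitely supported distributions on $\mathcal F$, and consider
$$(s,\pi)\longmapsto\mathbb E_{h\sim\pi}\mathbb E\,\ell_h(sZ)+\frac1{4sN},\qquad s\in[\sigma/8,2\sigma].$$
This function is continuous and convex in $s$ on a compact interval, and it is affine in $\pi$. Under these conditions, the minimax theorem [26] allows $\min_s$ and $\sup_\pi$ to be exchanged. We may therefore fix $\pi$ for which the function is at least $(1-o(1))\Psi$ on the whole interval.

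Define the convex function
$$\varphi(r)=\mathbb E_{h\sim\pi}\mathbb E\,\ell_h(r\chi\Theta).$$
Jensen's inequality gives $\varphi\le\omega$. For a bound in the other direction, put $\beta=d^{-1/4}$ and split according to whether $\|Z\|\le(1+\beta)\chi$. Lemma 3 and Cauchy–Schwarz give
$$\mathbb E_{h\sim\pi}\mathbb E\,\ell_h(sZ)\le\varphi((1+\beta)s)+\sqrt{13}\,\omega(s)\,e^{-\sqrt d/16}.$$
Taking $s=r/(1+\beta)$ and using (7), we obtain
$$\varphi(r)+\frac1{4rN}\ge(1-o(1))\Psi\quad\text{uniformly for }r\in[\sigma/4,2\sigma].\tag{8}$$

The left side of (8) is at most $\Psi$ at $s_*$, and it exceeds $\Psi$ for $r<\sigma/4$. By (8) at $\sigma/2$ and convexity, $\varphi(r)\ge(2-o(1))\Psi$ for $r\ge2\sigma$. The left side therefore has a global minimizer $r_0\in[\sigma/4,2\sigma]$. At this point,
$$\lambda:=\frac1{4Nr_0^2}\in\partial\varphi(r_0),\qquad\frac\Psi8\le\lambda r_0\le\Psi,\qquad\varphi(r_0)+\lambda r_0=(1-o(1))\Psi .\tag{9}$$

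*Step 2: the federation.* Fix $\kappa\in(0,1/2)$. Give one uniform direction $\theta$ to
$$m=\Big\lfloor\frac{1-\kappa}{2r_0\mu}\Big\rfloor$$
tilt clients. Then $m\mu\to\infty$ and
$$g:=\frac mM=(2-2\kappa-o(1))\lambda r_0\to0 .$$
Use $n=\lfloor(M-m)/2\rfloor$ curved pairs, with independent $h_j\sim\pi$. Then $n\to\infty$ and $2n/M\to1$.

Write $\hat w=\hat r\chi v$. By Lemma 5(a), with probability $1-o(1)$, we have $\sqrt d\langle\theta,v\rangle\le(1+o(1))m\mu$. On this event, (4) gives
$$J(\hat w)\ge-(1+o(1))\,gm\mu\,\hat r\ge-(1+o(1))(1-\kappa)^2\lambda\hat r .\tag{10}$$

*Step 3: a tangent line for the curved pairs.* Put $\psi_j(r)=\ell_{h_j}(r\chi U_jv)$. Choose $\vartheta\in[0,1]$ such that $\lambda=\vartheta\varphi_-'(r_0)+(1-\vartheta)\varphi_+'(r_0)$, and define
$$\lambda_j=\vartheta\,\psi_{j,-}'(r_0)+(1-\vartheta)\,\psi_{j,+}'(r_0).$$
Convexity gives $\psi_j(r)\ge\psi_j(r_0)+\lambda_j(r-r_0)$ for every $r\ge0$.

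If $v$ is replaced by any fixed unit vector, then $\psi_j(r_0)$ and $r_0\lambda_j$ have means $\varphi(r_0)$ and $r_0\lambda$. Both lie in $[0,\psi_j(2r_0)]$. Their second moments are therefore $O(\Psi^2)$, by Jensen's inequality, Lemma 3 and (7).

Apply Lemma 5(b) to the two centered statistics. With probability $1-o(1)$,
$$\frac1n\sum_j\psi_j(r_0)=\varphi(r_0)+o(\Psi),\qquad\frac1n\sum_j\lambda_j=(1+o(1))\lambda .$$
Whatever the value of $\hat r$, it follows that
$$H(\hat w)\ge\varphi(r_0)-\lambda r_0-o(\Psi)+(1-o(1))\lambda\hat r .$$
After adding (10), the coefficient of $\hat r$ is eventually positive. Hence
$$f(\hat w)\ge\varphi(r_0)-\lambda r_0-o(\Psi).$$

*Step 4: the benchmark.* The direction $\theta$ is independent of the curved pairs. Since $r_0\chi\to\infty$, convexity gives
$$\mathbb EH(\theta)\le\varphi(1/\chi)\le\frac{\varphi(r_0)}{r_0\chi}=o(\Psi).$$
Take $\iota=o(\Psi)$. By Markov's inequality and (4), $f(\theta)\le-g+o(\Psi)$ with probability $1-o(1)$. Combining this with Step 3 and (9), we get
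$$f(\hat w)-f(\theta)\ge\varphi(r_0)+(1-2\kappa)\lambda r_0-o(\Psi)\ge(1-2\kappa-o(1))\Psi$$
with probability $1-o(1)$. All estimates are uniform over private algorithms. Letting $\kappa\to0$ completes the proof. ∎

**Proof of Theorem 6.** Put $m=\lfloor\sqrt{D/10}/\mu\rfloor$, $x=m\mu$, and $q=\lceil16x^2\rceil$. The hypotheses give
$$m\le M,\qquad1\le D/40\le x^2\le D/10,\qquad q\le25x^2\le d .$$
Draw $\theta$ uniformly from $\{0,\pi/2\}^q$. Give $m$ clients the $G$-Lipschitz loss
$$\frac{Gs}{\sqrt q}\sum_{j=1}^q\cos\Big(\frac{w_j}s-\theta_j\Big),$$
and give the others the loss $0$. Then
$$P_sf(0)-\inf f\le\frac{2mGs\sqrt q}M\le\frac{10Gsx^2}N\le B .$$
Smoothing at radius $\hat s\le s$ multiplies $f$ by $e^{-\hat s^2/(2s^2)}$. Hence
$$\|\nabla P_{\hat s}f(\hat w)\|^2\ge\frac{G^2x^2}{eN^2}\,Y,\qquad Y=\frac1q\sum_{j=1}^q\sin^2\Big(\frac{\hat w_j}s-\theta_j\Big).$$

After the $m$ clients withdraw, $\hat w$ is independent of $\theta$. Given $\hat w$, the summands of $Y$ are then independent, lie in $[0,1]$, and have mean $1/2$. Hoeffding's inequality gives $\mathsf Q(Y\le1/4)\le e^{-q/8}\le e^{-2x^2}$. By (1) with $\alpha=2$,
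$$\mathsf P(Y\le1/4)\le e^{-x^2/2}\le e^{-1/2}.$$
Therefore
$$\mathbb E\|\nabla P_{\hat s}f(\hat w)\|^2\ge\frac{1-e^{-1/2}}{160e}\cdot\frac{G^2D}{N^2}=\frac{1-e^{-1/2}}{160e}\cdot\frac{GB}{sN}.$$
Some value of $\theta$ attains at least this average. ∎
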